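\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}(n,r)}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Retr}{Retr}
\DeclareMathOperator{\Proj}{P}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}

\title{Regret of Stiefel-AdamW: A Counterexample and\\ a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
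\maketitle

\begin{abstract}
Stiefel-AdamW trains a factorized matrix $W=BA$ by combining entrywise adaptive steps with an orthonormality constraint on $A$. Zangrando, Sutti and Tudisco, who introduced the method, state that its regret is $O(\sqrt T)$ under six assumptions. We show that this statement is false, so it cannot be proved at its stated strength. For every choice of hyperparameters and retraction, a fixed strongly convex quadratic satisfies all six assumptions and gives linear regret on an open set of initial points. We then prove a corrected theorem with a single telescoping sum. Under the first five assumptions, the linearized regret equals an explicit alignment defect up to $O(\sqrt T)$. The claimed rate follows for the unchanged algorithm once the sixth assumption is replaced by a quantitative version. The proof is self-contained and takes about half a page.
\end{abstract}

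\section{Introduction}

Many trainable matrices in deep learning, low-rank adapters among them, are stored as products $W=BA$. The product does not determine the factors, and one factor can grow without bound while $W$ stays fixed. Requiring the rows of $A$ to be orthonormal removes this possibility. The Stiefel-AdamW method of Zangrando, Sutti and Tudisco \cite{ZST} maintains this constraint by projecting the Adam direction for $A$ onto a tangent space of the Stiefel manifold and then retracting.

The main theorem of that paper \cite[Theorem~4.2]{ZST} is an $O(\sqrt T)$ regret bound for losses that are convex in the ambient space. Besides the usual assumptions for AMSGrad, it requires that the projected step never point away from the minimizer. Its proof treats the two factors separately, using several weighted norms, Young's inequality, and estimates imported from \cite{RKK}.

An attempt to simplify this proof meets an obstacle in the statement itself. The projection can discard almost all of the Adam direction, and a condition on the sign of what remains does not force any progress. The theorem is false for this reason, and \emph{we do not prove it as stated}. We instead keep track of what the projection discards. Every other contribution to the regret either telescopes or is of the order of the step size, which leads to a much shorter argument.

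\medskip
\textbf{Contributions.}
\begin{enumerate}
\item We refute \cite[Theorem~4.2]{ZST} in every dimension and locate the invalid step in its proof (Proposition~\ref{prop:false}). Strict alignment and random initialization do not repair it (Proposition~\ref{prop:open}).
\item Without any alignment assumption, we determine the linearized regret up to $O(\sqrt T)$. This gives the claimed bound under a corrected alignment assumption, with the algorithm and the other five assumptions unchanged (Theorem~\ref{thm:main}).
\item We exhibit a family of problems for which the corrected assumption can be verified in advance (Proposition~\ref{prop:local}).
\end{enumerate}

\section{Related Work}

\textbf{Regret of Adaptive Methods.}
Telescoping squared distances to a comparator is the classical analysis of online gradient descent \cite{Zin}, and its version with increasing weights underlies AdaGrad \cite{DHS}. Adam \cite{KB} lacks this monotonicity and can have linear regret \cite{RKK,HM}. AMSGrad \cite{RKK} restores it through an entrywise maximum. A gap in the treatment of varying momentum in that analysis was pointed out in \cite{PP}. Alacaoglu, Malitsky, Mertikopoulos and Cevher \cite{AMMC} gave a cleaner proof, which avoids the usual Young inequality for the momentum term and allows constant momentum. These results concern convex feasible sets.

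\medskip
\textbf{Adaptive Methods on Manifolds.}
We refer to \cite{AMS} for retractions and the geometry of the Stiefel manifold. Regret bounds for geodesically convex losses, with one adaptive scalar for each factor of a product manifold, appear in \cite{BG}. Sakai and Iiduka \cite{SI} study entrywise preconditioning followed by projection and retraction. Their moments are built from Riemannian gradients, and their guarantees concern stationarity.

\medskip
\textbf{Relation to Prior Work.}
We know of no other proof or correction of \cite[Theorem~4.2]{ZST}. The closest valid argument is the Euclidean one in \cite{AMMC}, from which we take the idea of separating the momentum from the distance calculation. The weighted telescoping sum is classical, as is the use of $\varepsilon$ to bound the preconditioner (see, e.g., \cite{SI}). Treating the retraction as a second-order perturbation is also standard \cite{BAC}, and is done in \cite{ZST}. What we add are the counterexamples, the corrected assumption, and a two-sided estimate that handles both factors at once. No lemma from these papers is used in our proofs.

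\section{The Method: Stiefel-AdamW}

\subsection{Problem Setup}
Write $X=A^\top$, so that the variable is
\[
Z=(B,X)\in\R^{m\times r}\times\St,\qquad \St=\{X\in\R^{n\times r}: X^\top X=I_r\}.
\]
Inner products and norms are Frobenius, and superscripts $B$ and $X$ denote the two blocks. The orthogonal projection onto the tangent space at $X$ is $\Proj_X(D)=D-X\sym(X^\top D)$, where $\sym(C)=(C+C^\top)/2$.

\subsection{Description of the Algorithm}
We use the version analyzed in \cite{ZST}, which has no weight decay or bias correction. Fix $\eta,\varepsilon>0$ and $\beta_1,\beta_2\in[0,1)$, and put $\eta_t=\eta/\sqrt t$. Let $G_t=\nabla\cL_t(Z_t)$ be the Euclidean gradient of the $t$-th loss. Starting from $M_0=V_0=0$, the moments are updated entrywise by
\begin{equation}\label{eq:moments}
M_t=\beta_{1,t}M_{t-1}+(1-\beta_{1,t})G_t,\qquad
V_t=\max\{V_{t-1},\ \beta_2V_{t-1}+(1-\beta_2)G_t^{\circ2}\}.
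\end{equation}
Let $S_t$ be the operator of entrywise multiplication by $\sqrt{V_t+\varepsilon}$, and set
\[
D_t=S_t^{-1}M_t,\qquad U_t=\Proj_{X_t}(D_t^X),\qquad \xi_t=-\eta_tU_t.
\]
The next iterate is
\begin{equation}\label{eq:update}
B_{t+1}=B_t-\eta_tD_t^B,\qquad X_{t+1}=\Retr_{X_t}(\xi_t).
\end{equation}

\subsection{Choice of Retraction}
Any retraction may be used, that is, any smooth map from the tangent bundle to $\St$ with $\Retr_X(0)=X$ and $\mathrm D\Retr_X(0)=\mathrm{Id}$. The Cayley, QR and polar retractions are examples. Taylor's theorem and compactness of $\St$ give
\begin{equation}\label{eq:retr}
\Retr_X(\xi)=X+\xi+O(\|\xi\|^2),
\end{equation}
uniformly for $X\in\St$ and tangent vectors $\xi$ of bounded norm.

\section{Theoretical Guarantees}

\subsection{Regret Analysis}
Let $Z^*=(B^*,X^*)$ minimize $\sum_{t\le T}\cL_t$ over $\R^{m\times r}\times\St$. The regret is
\[
R(T)=\sum_{t=1}^T\bigl(\cL_t(Z_t)-\cL_t(Z^*)\bigr).
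\]
We keep the numbering of \cite[Assumptions~4.1]{ZST}.

\begin{assumptions}[Original setting]\label{ass}\hfill
\begin{enumerate}
\item[(H1)] Each $\cL_t$ is a differentiable, strictly convex function on $\R^{m\times r}\times\R^{n\times r}$.
\item[(H2)] $\beta_{1,t}=\beta_1b^t$ with $0<b<1$, and $\beta_1<\sqrt{\beta_2}$.
\item[(H3)] The entries of all $B_t$, and of $B^*$, are at most $D_\infty$ in absolute value.
\item[(H4)] The entries of all $G_t$ are at most $G_\infty$ in absolute value.
\item[(H5)] The second moment includes the maximum shown in \eqref{eq:moments}.
\item[(H6)] $\ip{\xi_t}{X^*-X_t}\ge0$ for all $t$.
\end{enumerate}
\end{assumptions}

The bound on $B^*$ is automatic when the minimizer does not depend on $T$, and it is also used in the proof in \cite{ZST}. The assertion of \cite[Theorem~4.2]{ZST} is that (H1)--(H6) imply
\begin{equation}\label{eq:claim}
R(T)\le C_1+C_2\sqrt T+C_3\sqrt{1+\log T}+C_4\log T+C_5T^{-1/2}
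\end{equation}
with constants independent of $T$. Equivalently, $R(T)\le C\sqrt T$ for some constant $C$.

\begin{proposition}[Failure of the original statement]\label{prop:false}
Let $E\in\St$ consist of the first $r$ columns of $I_n$, and let
\[
\cL_t(B,X)=\tfrac12\|B\|^2+\tfrac12\|X-E\|^2,\qquad Z_1=(0,-E).
\]
For every retraction and all hyperparameters allowed by \textup{(H2)}, Assumptions~\ref{ass} hold and $R(T)=2rT$.
\end{proposition}

\begin{proof}
The minimizer is $(0,E)$, and the gradient at $Z_1$ is $(0,-2E)$. As long as the iterate equals $Z_1$, we have $D_t^B=0$, while $M_t^X$, $V_t^X$ and $D_t^X$ are multiples of $E$. Since $\Proj_{-E}(E)=0$, we get $\xi_t=0$, and the iterate never moves. All six assumptions therefore hold, and each round adds $\frac12\|2E\|^2=2r$ to the regret.
\end{proof}

The example locates the error. In our notation, \cite[Appendix~B]{ZST} introduces the operator $\Gamma_t=\Proj_{X_t}(S_t^X)^{-1}\Proj_{X_t}$ on the tangent space, extends it by a positive multiple of the identity on the normal space, and asserts that
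\begin{equation}\label{eq:wrong}
\Gamma_t^{-1}U_t=M_t^X.
\end{equation}
The left side is always tangent, but the right side need not be. In the example, $U_t=0$ and $M_t^X\ne0$. The corrected theorem retains the difference between the two sides, and allows a free choice of weight in place of $\Gamma_t^{-1}$.

\begin{definition}[Admissible weights]
A sequence $(Q_t)$ of self-adjoint positive semidefinite operators on $\R^{n\times r}$ is \emph{admissible} if it is bounded and $Q_t/\eta_t\preceq Q_{t+1}/\eta_{t+1}$ for all $t$.
\end{definition}

\begin{theorem}[Corrected regret bound]\label{thm:main}
Assume \textup{(H1)--(H5)}, let $(Q_t)$ be admissible, and define the alignment defect
$\Delta(T)=\sum_{t=1}^T\ip{M_t^X-Q_tU_t}{X_t-X^*}$. Then
\begin{equation}\label{eq:main}
R(T)\le\sum_{t=1}^T\ip{G_t}{Z_t-Z^*}=\Delta(T)+O(\sqrt T).
\end{equation}
In particular, suppose that \textup{(H6)} is replaced by
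\begin{equation}\label{eq:H6new}
\ip{Q_t\xi_t}{X^*-X_t}\ge\ip{-\eta_tM_t^X}{X^*-X_t}\qquad\text{for all }t\le T.\tag{H6$'$}
\end{equation}
Then $R(T)\le C\sqrt T$, which is \eqref{eq:claim}. The constants depend only on the dimensions, the hyperparameters, the retraction, $D_\infty$, $G_\infty$ and $\sup_t\|Q_t\|$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Three choices of weight explain the statement.
\begin{itemize}
\item \textbf{Constant weight.} For $Q_t=c^{-1}I$, condition \eqref{eq:H6new} reads
\begin{equation}\label{eq:c}
\ip{\xi_t}{X^*-X_t}\ge c\,\ip{-\eta_tM_t^X}{X^*-X_t}.
\end{equation}
It asks the actual step to make at least a fixed fraction of the progress of a plain momentum step. The original (H6) is exactly the case $c=0$. Thus the claimed theorem is false for $c=0$ and true for every $c>0$.
\item \textbf{Adaptive weight.} The choice $Q_t=S_t^X$ is admissible by (H4) and (H5). Here $M_t^X-Q_tU_t=S_t^X(D_t^X-U_t)$, so the defect comes entirely from the component that the projection discards.
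\item \textbf{The weight of \cite{ZST}.} The argument there relies on \eqref{eq:wrong} and, for its telescoping sum, on boundedness of $\Gamma_t^{-1}$ and monotonicity of $\Gamma_t^{-1}/\eta_t$. On any run with these properties, $Q_t=\Gamma_t^{-1}$ is admissible and $\Delta(T)=0$. The theorem therefore recovers \eqref{eq:claim} whenever those steps are valid. It does not need the sign condition on the retraction error that is also used there.
\end{itemize}

Because the equality in \eqref{eq:main} is two-sided, the defect cannot be replaced by a smaller function of the run, beyond $O(\sqrt T)$. Indeed, given any run, the strictly convex losses $\ip{G_t}{Z}+2^{-t}\|Z-Z_t\|^2$ generate the same gradients and iterates. Their regret against the same comparator $Z^*$ is $\Delta(T)+O(\sqrt T)$.

\subsection{Alignment and Sensitivity to Initialization}
The failure of the original statement also occurs for losses that depend only on the product $BA$. Take $m=r=1$, $n=2$ and the loss $\frac12\|BX^\top-e_2^\top\|^2$. For $X=(u,v)$ on the unit circle, it agrees with the strictly convex function
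\[
\tfrac12(B-v)^2+u^2+\tfrac12v^2-\tfrac12.
\]
At $Z_1=(0,e_1)$, the first expression has gradient zero and the second has gradient $(0,2e_1)$. With either gradient the algorithm stays at $Z_1$, Assumptions~\ref{ass} hold, and $R(T)=T/2$.

Both examples so far start at a stationary point and satisfy (H6) with equality. The next result, proved in Appendix~\ref{app:open}, shows that neither feature is essential.

\begin{proposition}[Linear regret on an open set]\label{prop:open}
Let $m=r=1$ and $n=2$, and fix a retraction and hyperparameters allowed by \textup{(H2)}. Put $k=5/(1-\beta_1)$ and
\[
\cL_t(B,(u,v))=\tfrac\mu2\bigl(B^2+u^2+k(u+v-1)^2\bigr).
\]
If $\mu>0$ is small enough, then for every $B_1\in\R$ and every $X_1=(\cos\theta_1,-\sin\theta_1)$ with $0<\theta_1<\pi/3$, Assumptions~\ref{ass} hold, and for all $t$ and $T$,
\[
\ip{\xi_t}{X^*-X_t}\ge\tfrac14\|\xi_t\|\,\|X^*-X_t\|>0,\qquad R(T)\ge\mu T/8.
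\]
\end{proposition}

In the other direction, the corrected condition can be derived from the data of a problem, for a general entrywise preconditioner $S_t$. The following instance is proved in Appendix~\ref{app:local}; the symbol $\odot$ denotes the entrywise product.

\begin{proposition}[A setting with quantitative alignment]\label{prop:local}
Let $\beta_1=0$, $X^*\in\St$, and
\[
\cL_t(B,X)=g_t(B)+\tfrac12\ip{w_t\odot(X-X^*)}{X-X^*},
\]
where $g_t$ is differentiable and the entries of $w_t$ lie in $[1,2]$. Put $h=\sqrt{16+\varepsilon}$. If $\|X_1-X^*\|\le\sqrt\varepsilon/(2h)$ and $\eta$ is small enough, then \eqref{eq:c} holds for all $t$ with $c=1/(2h)$.
\end{proposition}

\section{Conclusions, Limitations, and Future Work}
The regret bound stated for Stiefel-AdamW fails under its original assumptions. It holds, with a short proof, once the sign condition (H6) is replaced by a comparison with the momentum step. Our counterexamples do not bear on the experiments in \cite{ZST} or on its result about bounded gradients on fibers.

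Like (H6), condition \eqref{eq:H6new} involves the trajectory and the unknown minimizer, and we have verified it in advance only in a local setting. Our constants depend on $\varepsilon$ and do not improve for sparse gradients, and we treat only exact retractions. It would be useful to find broader classes of factorized losses for which the defect is at most $O(\sqrt T)$.

\begingroup\small
\begin{thebibliography}{AMMC20}
\bibitem[AMMC20]{AMMC} A.~Alacaoglu, Y.~Malitsky, P.~Mertikopoulos, and V.~Cevher. A new regret analysis for Adam-type algorithms. In \emph{ICML}, 2020. arXiv:2003.09729.
\bibitem[AMS08]{AMS} P.-A.~Absil, R.~Mahony, and R.~Sepulchre. \emph{Optimization Algorithms on Matrix Manifolds}. Princeton University Press, 2008.
\bibitem[BAC19]{BAC} N.~Boumal, P.-A.~Absil, and C.~Cartis. Global rates of convergence for nonconvex optimization on manifolds. \emph{IMA J. Numer. Anal.}, 39(1):1--33, 2019.
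\bibitem[BG19]{BG} G.~B\'ecigneul and O.-E.~Ganea. Riemannian adaptive optimization methods. In \emph{ICLR}, 2019.
\bibitem[DHS11]{DHS} J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.}, 12:2121--2159, 2011.
\bibitem[HM26]{HM} S.~Heilman and S.~Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.
\bibitem[KB15]{KB} D.~P.~Kingma and J.~Ba. Adam: A method for stochastic optimization. In \emph{ICLR}, 2015.
\bibitem[PP19]{PP} Tran Thi Phuong and Le Trieu Phong. On the convergence proof of AMSGrad and a new version. arXiv:1904.03590, 2019.
\bibitem[RKK18]{RKK} S.~J.~Reddi, S.~Kale, and S.~Kumar. On the convergence of Adam and beyond. In \emph{ICLR}, 2018. arXiv:1904.09237.
\bibitem[SI24]{SI} H.~Sakai and H.~Iiduka. A general framework of Riemannian adaptive optimization methods with a convergence analysis. arXiv:2409.00859, 2024.
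\bibitem[Zin03]{Zin} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\bibitem[ZST26]{ZST} E.~Zangrando, M.~Sutti, and F.~Tudisco. Stiefel-AdamW: Geometry-aware AdamW for linear factorization blocks. arXiv:2609.21039, 2026.
\end{thebibliography}
\endgroup

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
The inequality in \eqref{eq:main} is convexity. For the equality, set $K_0=0$ and
\[
Y_t=Z_t-Z^*,\qquad N_t=(M_t^B,\,Q_tU_t),\qquad K_t=\eta_t^{-1}\diag(S_t^B,Q_t).
\]
By \eqref{eq:moments}, the entries of $M_t$ and $\sqrt{V_t}$ are at most $G_\infty$ in absolute value, and $V_t$ is nondecreasing. Hence $S_t$, $D_t$, $U_t$ and $N_t$ are bounded, $K_{t-1}\preceq K_t$, and $K_t=O(1/\eta_t)$. The sequence $Y_t$ is bounded by (H3) and compactness of $\St$.

By \eqref{eq:update} and \eqref{eq:retr}, $Y_t-Y_{t+1}=\eta_t(D_t^B,U_t)+O(\eta_t^2)$. Therefore
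\[
K_t(Y_t-Y_{t+1})=N_t+O(\eta_t),\qquad Y_t+Y_{t+1}=2Y_t+O(\eta_t).
\]
Since $K_t$ is self-adjoint, the inner product of these two relations is
\[
\ip{K_tY_t}{Y_t}-\ip{K_tY_{t+1}}{Y_{t+1}}=2\ip{N_t}{Y_t}+O(\eta_t).
\]
Summing over $t$ and using $\sum_{t\le T}\eta_t\le2\eta\sqrt T$, we obtain
\[
2\sum_{t=1}^T\ip{N_t}{Y_t}=\sum_{t=1}^T\ip{(K_t-K_{t-1})Y_t}{Y_t}-\ip{K_TY_{T+1}}{Y_{T+1}}+O(\sqrt T).
\]
For $K\succeq0$ we have $0\le\ip{KY}{Y}\le\|Y\|^2\trace K$. So the sum on the right and the inner product after it each lie between $0$ and $\sup_t\|Y_t\|^2\trace K_T=O(\sqrt T)$. Thus $\sum_{t\le T}\ip{N_t}{Y_t}=O(\sqrt T)$.

Finally, $G_t-M_t=\beta_1b^t(G_t-M_{t-1})=O(b^t)$ is summable, and so
\[
\sum_{t=1}^T\ip{G_t}{Y_t}
=\underbrace{\sum_{t=1}^T\ip{G_t-M_t}{Y_t}}_{O(1)}
+\underbrace{\sum_{t=1}^T\ip{M_t-N_t}{Y_t}}_{\Delta(T)}
+\underbrace{\sum_{t=1}^T\ip{N_t}{Y_t}}_{O(\sqrt T)}.
\]
This is \eqref{eq:main}. As $\xi_t=-\eta_tU_t$, condition \eqref{eq:H6new} says that every term of $\Delta(T)$ is nonpositive.
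\end{proof}

The proof uses neither strictness of the convexity nor $\beta_1<\sqrt{\beta_2}$. It also covers constant momentum $\beta_{1,t}=\beta_1$, by the summation by parts of \cite{AMMC}. In that case $G_t-M_t=\frac{\beta_1}{1-\beta_1}(M_t-M_{t-1})$, so the first of the three sums above equals
\[
\frac{\beta_1}{1-\beta_1}\Bigl(\ip{M_T}{Y_T}+\sum_{t<T}\ip{M_t}{Y_t-Y_{t+1}}\Bigr)=O(\sqrt T).
\]

\section{Proof of Proposition~\ref{prop:open}}\label{app:open}
\begin{proof}
The loss is strongly convex, and its minimum value $0$ is attained at the feasible point $Z^*=(0,e_2)$. The two blocks evolve independently.

For the first block, let $\bar B_t=\max_{j\le t}|B_j|$. Since $G_t^B=\mu B_t$, we have $|M_t^B-\mu B_t|\le2\mu b^t\bar B_t$. If $\eta\mu\le\sqrt\varepsilon$, then \eqref{eq:update} gives $\bar B_{t+1}\le(1+2b^t)\bar B_t$. Hence $B_t$ is bounded, and (H3) and (H4) hold.

For the second block, write $x(\theta)=(\cos\theta,-\sin\theta)$, with unit tangent $\tau(\theta)=(\sin\theta,\cos\theta)$. For $0<\theta<\pi/3$, the gradient at $x(\theta)$ is
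\[
\mu(\cos\theta-kw,\,-kw),\qquad w=1-\cos\theta+\sin\theta,\qquad \sin\theta\le w\le\min\{2\theta,2\}.
\]
Its entries are at most $2k\mu$ in absolute value. Take $2k\mu\le\sqrt\varepsilon$. While the iterates stay on this arc, the two entries $s_1,s_2$ of $\sqrt{V_t^X+\varepsilon}$ then lie in $[\sqrt\varepsilon,2\sqrt\varepsilon]$.

Fix $\rho\in(\beta_1,1)$. We show by induction that $X_t=x(\theta_t)$ with
\begin{equation}\label{eq:ind}
\rho\,\theta_t\le\theta_{t+1}<\theta_t.
\end{equation}
Suppose that this holds for all steps before $t$. Then $0<\theta_j<\pi/3$ and $\theta_j\le\rho^{-(t-j)}\theta_t$ for $j\le t$. The momentum $M_t^X=(m_1,m_2)$ equals $\sum_{j\le t}p_jG_j^X$, where $0\le p_j\le\beta_1^{t-j}$, $\sum_jp_j\le1$ and $p_t\ge1-\beta_1$. Since $(1-\beta_1)k=5$, it follows that
\[
-2k\mu\le m_1\le\mu,\qquad 5\mu\sin\theta_t\le-m_2\le\frac{2k\mu\,\theta_t}{1-\beta_1/\rho}.
\]
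Now $\xi_t=a_t\tau(\theta_t)$ with $a_t=-\eta_t(m_1\sin\theta_t/s_1+m_2\cos\theta_t/s_2)$. Using $\cos\theta_t\ge\frac12$, we get
\[
0<\Bigl(\frac54-1\Bigr)\frac{\eta_t\mu\sin\theta_t}{\sqrt\varepsilon}\le a_t\le C\mu\,\theta_t,
\]
where $C$ does not depend on $t$, $\mu$ or $\theta_1$. By \eqref{eq:retr}, for small $\mu$ the next iterate is $x(\theta_{t+1})$ with $\theta_t-\theta_{t+1}=a_t+O(a_t^2)$. If $\mu$ is small enough, uniformly in $t$ and $\theta_1$, this difference lies in $(0,(1-\rho)\theta_t]$. This proves \eqref{eq:ind}.

Thus $0<\theta_t<\pi/3$ for all $t$, and
\[
\ip{\xi_t}{e_2-X_t}=a_t\cos\theta_t\ge\tfrac12a_t\ge\tfrac14\|\xi_t\|\,\|e_2-X_t\|>0.
\]
Moreover, $\cL_t(Z_t)\ge\frac\mu2\cos^2\theta_t\ge\mu/8$ in every round.
\end{proof}

\section{Proof of Proposition~\ref{prop:local}}\label{app:local}
\begin{proof}
Put $F=X_t-X^*$, so that $M_t^X=w_t\odot F$. The entries of every $G_j^X$ are at most $4$ in absolute value, so $\sqrt\varepsilon\,I\preceq S_t^X\preceq hI$. Comparing entry by entry,
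\[
\ip{D_t^X}{F}\ge\ip{M_t^X}{F}/h,\qquad \ip{M_t^X}{F}\ge\|F\|^2,\qquad \|D_t^X\|\le2\|F\|/\sqrt\varepsilon.
\]
Orthonormality of $X_t$ and $X^*$ gives $\Proj_{X_t}(F)=F-\frac12X_tF^\top F$. If $\|F\|\le\sqrt\varepsilon/(2h)$, we therefore have
\[
\ip{U_t}{F}=\ip{D_t^X}{\Proj_{X_t}(F)}\ge\frac{\ip{M_t^X}{F}}{h}-\frac{\|F\|^3}{\sqrt\varepsilon}\ge\frac{\ip{M_t^X}{F}}{2h},
\]
which is \eqref{eq:c} at time $t$. For $\eta\le1$, estimate \eqref{eq:retr} then yields
\[
\|X_{t+1}-X^*\|^2=\|F\|^2-2\eta_t\ip{U_t}{F}+O(\|\xi_t\|^2)\le\bigl(1-\eta_t/h+C\eta_t^2\bigr)\|F\|^2,
\]
with $C$ independent of $t$ and $\eta$. If also $\eta\le1/(Ch)$, the distance to $X^*$ does not increase, and the claim follows by induction.
\end{proof}

\end{document}
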